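# How Many Temperatures Does Chow's Rule Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two families of ideal distributions that Soen, Thobaben, Jaldén and Nock use for post-hoc Learning to Defer (L2D). The density-ratio of marginal ideals gives Chow's rule but is hard to estimate. The ratio of joint ideals is easy to estimate but generally gives a different rule. We ask how many joint ratios, at different temperatures, are needed to recover Chow's rule.

For task losses with $m+1$ prescribed values, the answer is exactly $2m-1$ at one deferral cost and exactly $2m$ at all costs. If model and expert share each temperature, $2m$ ratios suffice at all costs if and only if the loss values form an arithmetic progression. For progressions, and for general bounded losses, we determine the minimax regret of every set of shared temperatures. The upper and lower bounds match up to a factor independent of the temperatures, their number, and the scorers' excess risk $\varepsilon$. In particular, the best regret with $k$ shared temperatures has order $\varepsilon^{k/(2k+2)}$ for $k<2m$ and jumps to $\varepsilon^{1/2}$ at $k=2m$.

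## 1 Introduction

A prediction system often has a cheap model and an expensive expert, and must decide which to use on each input. Learning to Defer (L2D) treats this decision as a learning problem (Madras et al., 2018). End-to-end methods train the model together with the deferral rule (Mozannar and Sontag, 2020). Post-hoc methods keep the model fixed, and either minimize a surrogate loss (Mao et al., 2023) or regress on a comparison of model and expert (Kag et al., 2023; Jitkrittum et al., 2023). Their common target is Chow's rule, which defers when the expected reduction in loss covers the cost of the expert (Chow, 1970).

Another post-hoc approach uses *ideal distributions*, which reweight the data towards points where a predictor does well (Soen et al., 2024; Soen, 2025). Soen et al. (2026) defer by thresholding the density-ratio between the model's and the expert's ideals. With the KL divergence, the ratio of *marginal* ideals gives Chow's rule at every cost. However, it is the ratio of *joint* ideals that can be learned from one label per input, through their density-ratio class-probability estimation (DR CPE) losses.

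Their general regret bound for the joint ratio contains a gap that need not vanish (their Theorem 4.4). They remove the gap for the zero-one loss at one cost, by tuning the temperatures to that cost (their Theorem 4.5). They leave other task losses and simultaneous costs open.

Changing a shared temperature only reparameterizes the marginal ratio, whereas it changes how the joint ratio orders the inputs. Joint ratios at different temperatures therefore carry different information. We ask: *how many joint ratios does it take to replace the marginal one?* Our contributions are as follows (Table 1 summarizes the counts).

- *The number of temperatures*: For any $m+1$ loss values, $2m-1$ scorers are necessary and sufficient at one cost, and $2m$ at two or at all costs. Thus a single KL scorer admits neither of the two extensions above in the worst case, while finitely many admit both (see Theorem 3.1).
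- *Shared versus unequal temperatures*: Shared temperatures attain the count $2m$ exactly when the loss values are equally spaced (see Theorem 3.3).
- *Minimax regret*: For equally spaced and for general bounded losses, one least-squares rule is minimax optimal, up to a constant, for every set of shared temperatures and every level of excess risk. Its regret is the value of a linear approximation problem on the *sums* of two loss values (see Theorem 4.3).
- *Sharp rates*: We obtain the optimal regret exponent for each number of shared temperatures, and the regret that remains after perfect training (see Corollaries 4.4 and 4.5).

| Loss values $S$ | One cost | All costs | All costs, shared temperatures |
|---|---|---|---|
| $\{0,1\}$ | $1$ (Soen et al., 2026) | $2$ | $2$ |
| $m+1$ values, equally spaced | $2m-1$ | $2m$ | $2m$ |
| $m+1$ values, otherwise | $2m-1$ | $2m$ | between $2m+1$ and $\lvert S+S\rvert-1$ |
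| $[0,1]$ | $\infty$ | $\infty$ | $\infty$ |

*Table 1: The number of joint DR CPE scorers needed to recover Chow's rule. Here $S+S=\{t+t':t,t'\in S\}$.*

## 2 Settings

An *instance* consists of a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite of any size, a model $h$, an expert $h^{\rm e}$, and a task loss $\ell$. It has *values in* $S$ if the losses of both predictors lie in $S$. We take $S=[0,1]$, or $S$ finite with $\min S=0$ and $\max S=1$. We write $S_m=\{0,1/m,\dots,1\}$, which covers the zero-one loss, the normalized Hamming loss, and the normalized absolute error on an ordinal scale.

Let $\mu_x$ and $\nu_x$ be the laws of $\ell(x,Y,h(x))$ and $\ell(x,Y,h^{\rm e}(x))$ given $X=x$. For a signed measure $\pi$, write $\|\pi\|$ for its total variation norm, and
$$\langle\pi\rangle=\int t\,d\pi(t),\qquad \hat\pi(\beta)=\int e^{-\beta t}\,d\pi(t).$$

**Learning to Defer.** The expert's advantage is $\Delta(x)=\langle\mu_x\rangle-\langle\nu_x\rangle$. At a cost $c\in[0,1)$, Chow's rule is $r^\star(x)=\mathbf 1[\Delta(x)\ge c]$. A rejector $r\colon\mathcal X\to\{0,1\}$ exceeds the optimal L2D risk by
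$$\operatorname{reg}_c(r)=\mathbb E\big[\,|\Delta(X)-c|\cdot\mathbf 1[r(X)\ne r^\star(X)]\,\big].\tag{1}$$

**Joint DR CPE Losses.** Fix temperatures $\gamma=1/\beta$ and $\gamma^{\rm e}=1/\beta^{\rm e}$ in $(0,\infty)$. Up to normalization, the joint KL ideals reweight the inputs by $A(x)=\hat\mu_x(\beta)$ and $B(x)=\hat\nu_x(\beta^{\rm e})$. With squared partial losses, the joint DR CPE loss of a scorer $s$ is
$$\mathbb E\big[e^{-\beta\ell(X,Y,h(X))}(s(X)-1)^2+e^{-\beta^{\rm e}\ell(X,Y,h^{\rm e}(X))}(s(X)+1)^2\big].$$
Completing the square gives its minimizer and excess risk:
$$s^\star=\frac{A-B}{A+B},\qquad \mathcal E(s)=\mathbb E\big[(A+B)(s-s^\star)^2\big].\tag{2}$$
Knowing $s^\star$ is the same as knowing the ratio $A/B$. For comparison, the marginal ratio at a shared temperature is proportional to $e^{-\beta\Delta}$.

**Definition 2.1.** A *ladder* $\Gamma$ is a list of $k$ temperature pairs $(\gamma_i,\gamma_i^{\rm e})$, called *rungs*, with one scorer $s_i$ trained per rung. It is *shared* if $\gamma_i=\gamma_i^{\rm e}$ for all $i$ and these temperatures are distinct. A *decoder* is a Borel map $\psi\colon\mathbb R^k\to\{0,1\}$, which gives the rejector $\psi(s_1,\dots,s_k)$.

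**Definition 2.2.** The *minimax regret* of a ladder is
$$\operatorname{Reg}_c(\Gamma,S,\varepsilon)=\inf_\psi\ \sup\ \operatorname{reg}_c\big(\psi(s_1,\dots,s_k)\big).$$
The supremum is over instances with values in $S$ and scorers whose excess risks sum to at most $\varepsilon$. The ladder is *consistent at* $c$ if $\operatorname{Reg}_c(\Gamma,S,0)=0$.

Consistency concerns only the ratios, so it is the same for every strictly proper composite DR loss.

## 3 Counting Temperatures

**Unequal Temperatures.** We first allow arbitrary rungs. Proofs are in the appendix.

**Theorem 3.1.** *Let $|S|=m+1$.*

1. *For each $c\in[0,1)$, the smallest ladder consistent at $c$ has $2m-1$ rungs.*
2. *A ladder with $2m-1$ rungs is consistent at no more than one cost.*
3. *Some ladder with $2m$ rungs is consistent at all costs.*

For $m=1$, our one-cost construction reduces to the temperature-to-cost mapping of Soen et al. (2026). For $m\ge2$, no tuning of a single scorer is consistent at any cost. Since $[0,1]$ contains every $S_m$, no finite ladder is consistent for all bounded losses. A bound on the number of labels restores finiteness.

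**Corollary 3.2.** *Restrict Definition 2.2 to instances with values in $[0,1]$ and at most $L$ labels. Consistency at any one cost requires at least $L-3$ rungs, and $4L-2$ rungs suffice at all costs.*

> **Elicitation Complexity:** The number of elicitable quantities needed to compute a statistic is its elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021). Theorem 3.1 computes this number for Chow's rule when the permitted quantities are joint ratios. As in that literature, the lower bound studies their level sets. The restriction matters: regression on the loss difference elicits $\Delta$ with one scorer. Our counts measure what is lost by passing through joint ideals.

**Shared Temperatures.** The main experiments of Soen et al. (2026) use $\gamma=\gamma^{\rm e}$. For the zero-one loss, let $\Sigma(x)$ be the sum of the two conditional accuracies and let $a_i=(e^{\beta_i}-1)^{-1}$. Then (2) gives $s_i^\star=-\Delta/(2a_i+\Sigma)$. Any two temperatures eliminate $\Sigma$:
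$$\Delta=2(a_1-a_2)\,\frac{s_1^\star s_2^\star}{s_1^\star-s_2^\star},\qquad\text{with } 0/0=0.$$

In general, suppose that $(\mu,\nu)$ and $(\mu',\nu')$ have the same ratios on a shared ladder. Cross-multiplying, as in classical rational interpolation, shows that
$$\pi=\mu*\nu'-\mu'*\nu\tag{3}$$
has $\hat\pi=0$ at $0,\beta_1,\dots,\beta_k$. This measure lives on $S+S$, and $\langle\pi\rangle=\Delta-\Delta'$. If $k\ge|S+S|-1$, then $\hat\pi$ has too many zeros to be nonzero, so $\Delta=\Delta'$.

For $S_m$ this argument uses $2m$ rungs, and for other sets it uses more. It can be wasteful, since $|S+S|$ can be quadratic in $m$ while the measures (3) have only $4m$ parameters. One might expect well-chosen temperatures to bring the count back to $2m$. They never do.

**Theorem 3.3.** *Let $|S|=m+1$. The following are equivalent.*

1. *$S$ is an arithmetic progression.*
2. *Every shared ladder with $2m$ rungs is consistent at all costs.*
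3. *Some shared ladder with $2m$ rungs is consistent at all costs.*

For example, losses with values in $\{0,\theta,1\}$ need exactly four shared temperatures if $\theta=1/2$, and exactly five for every other $\theta\in(0,1)$.

> **Related Inverse Problems:** The log-ratio $\log\hat\mu(\beta)-\log\hat\nu(\beta)$ is a difference of log-partition functions, and its slope at zero is $-\Delta$. Reading an energy difference from such a curve is van 't Hoff analysis in thermodynamics. Konstantopoulos and Yuan (2019) study identification from the full ratio of the Laplace transforms of two powers of one function. The transform of (3) is a quadratic form of rank at most four in $(e^{-\beta t})_{t\in S}$, the type of obstruction that also arises in conjugate phase retrieval (Evans and Lai, 2017).

## 4 Minimax Regret from Ladders of Ideal Distributions

So far the scorers have been exact. We now allow excess risk, as well as ladders too short to be consistent.

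**The Least-Squares Decoder.** We fit a pair of loss laws to the scores after clearing the denominators in (2). This is the linearization that Levy (1959) used to fit rational functions.

**Definition 4.1.** For a shared ladder and $s\in\mathbb R^k$, minimize
$$\sum_{i=1}^k\Big(\big(\hat\mu(\beta_i)+\hat\nu(\beta_i)\big)s_i-\big(\hat\mu(\beta_i)-\hat\nu(\beta_i)\big)\Big)^2$$
over probability measures $\mu,\nu$ on $S$. Let $\widehat\Delta(s)$ be the smallest value of $\langle\mu\rangle-\langle\nu\rangle$ among the minimizers. The *least-squares decoder* defers when $\widehat\Delta(s)\ge c$.

The fit is convex. It does not depend on the cost or the excess risk, and it does not query the expert. Its performance is governed by the following quantity.

**Definition 4.2.** For compact $T\subset\mathbb R$ and $\sigma\ge0$, the *modulus* of a ladder is
$$\omega_T(\sigma)=\inf_{\lambda_0\in\mathbb R,\ \lambda\in\mathbb R^k}\Big\{\max_{t\in T}\Big|t-\lambda_0-\sum_{i=1}^k\lambda_ie^{-\beta_it}\Big|+\sigma\|\lambda\|_2\Big\}.$$

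Let $\kappa=\max_{b\in S}\min\{b+c,\,1-b-c\}$. For $S=S_m$ or $[0,1]$, we have $\kappa>0$ unless $S=\{0,1\}$ and $c=0$. This exception is the case in which Soen et al. (2026) show that one shared temperature is consistent. If $c\le1/2$ and $S\ne\{0,1\}$, these sets have $\kappa\ge1/4$.

**Theorem 4.3.** *Let $S=S_m$ or $[0,1]$. For every shared ladder, every $c\in[0,1)$, and every $\varepsilon\ge0$,*
$$\frac{\kappa^2}{1600}\,\omega_{S+S}(\sqrt\varepsilon)\ \le\ \operatorname{Reg}_c(\Gamma,S,\varepsilon)\ \le\ 3\,\omega_{S+S}(\sqrt\varepsilon).$$
*The least-squares decoder achieves the upper bound at all costs simultaneously, and does so for every finite $S$ as well.*

Moduli of this kind are standard in optimal recovery from *linear* observations (Micchelli and Rivlin, 1977; Donoho, 1994). Our observations are ratios. The new step is a converse to (3): every small signed measure of mass zero on $S+S$ has that form, with the two advantages placed symmetrically around the prescribed cost (Lemma E.1). The nonlinear problem on $S$ thus has the difficulty of a linear problem on a range twice as long.

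In particular, for $S_m$ with $m\ge2$, a shared ladder needs $2m$ rungs even at a single cost known in advance.

**Choosing the Temperatures.** High temperatures reduce the approximation error in the modulus but enlarge $\lambda$. Optimizing this trade-off gives the following rates.

**Corollary 4.4.** *Let $S=S_m$, or let $S=[0,1]$ and $m=\infty$. Suppose $\kappa>0$. For $0<\varepsilon\le1$, the infimum over shared ladders with $k\ge1$ rungs satisfies*
$$\inf_\Gamma\operatorname{Reg}_c(\Gamma,S,\varepsilon)\asymp\begin{cases}\varepsilon^{k/(2k+2)}&k<2m,\\ \varepsilon^{1/2}&k\ge2m,\end{cases}$$
*with constants depending only on $k,m,c$. For $S=[0,1]$, unequal temperatures do not improve the rate.*

The exponents are $1/4,\,1/3,\,3/8,\dots$, until they jump to $1/2$. Below the jump, the upper bound is a form of Richardson extrapolation, and the lower bound shows that no placement of shared temperatures improves on it.

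Finally, we compute the regret that remains when the temperatures are fixed and training is perfect.

**Corollary 4.5.** *Every shared ladder with smallest temperature $\gamma_{\min}$ satisfies*
$$\frac{\kappa^2}{1600}\cdot\frac{e^{-2/\gamma_{\min}}}{2^k(k+1)!\,\prod_i\gamma_i}\ \le\ \operatorname{Reg}_c(\Gamma,[0,1],0)\ \le\ \frac{3\,e^{2/\gamma_{\min}}}{2^k(k+1)!\,\prod_i\gamma_i}.$$

Suppose the temperatures lie in a fixed band, such as $[1/2,1]$. By Stirling's formula, regret $\eta$ at a fixed cost then requires, and is achieved by, $(1+o(1))\log(1/\eta)/\log\log(1/\eta)$ exact scorers as $\eta\to0$. The number of labels does not enter.

## 5 Conclusion

Finitely many joint ratios recover Chow's rule whenever the loss takes finitely many values, and we have determined how many are needed. For general bounded losses, the remaining regret decays factorially in the number of temperatures. One question left open is the exact number of shared temperatures when $S$ is not a progression and has four or more values. Another is how the counts change for ideals defined by other $\varphi$-divergences.

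## A Limitations

The lower bounds are worst cases over all losses with the given values, and a particular loss can be easier. In binary classification with the zero-one loss, $\Sigma=1$ whenever $\Delta\ne0$, so one shared temperature suffices. Our bounds concern population excess risk, and we make no empirical claims. We have not optimized the constants.

## B Helper Lemmas

We use the following classical consequence of Rolle's theorem (Pólya and Szegő, 1976, Part V).

**Lemma B.1.** *Let $a_j$ be distinct reals and $P_j$ nonzero real polynomials. Then $\sum_jP_j(t)e^{a_jt}$ has at most $\sum_j(1+\deg P_j)-1$ real zeros, counted with multiplicity.*

Hence $n$ distinct exponentials interpolate any data at $n$ points. By continuity, the sign of $\det[e^{-a_it_j}]$ for increasing $(a_i)$ and $(t_j)$ depends only on $n$.

**Lemma B.2.** *Let $(\mu_\pm,\nu_\pm)$ be pairs of finitely supported laws on $S$ with advantages $\Delta_-<c<\Delta_+$. There is an instance with two equally likely inputs that have these laws. On it, every constant rejector has regret at least $\frac12\min\{\Delta_+-c,\,c-\Delta_-\}$. In particular, a ladder on which the two pairs have equal ratios is not consistent at $c$.*

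*Proof.* Use pairs $(t,t')$ of support points as labels, with posteriors $\mu_\pm\otimes\nu_\pm$. Let $\ell(x,y,v)=v_y$, $h_{(t,t')}(x)=t$, and $h^{\rm e}_{(t,t')}(x)=t'$. Apply (1). ∎

Conversely, suppose the ratios determine $\Delta$ on a compact family of pairs. Then $\Delta$ is a continuous function of the ratios, so the ladder is consistent at all costs on that family.

Our hard pairs will be $(\mu_\pm,\nu_\pm)=(\mu\pm u,\nu\pm v)$, where $\mu,\nu$ are probability measures and $u,v$ have mass zero. With $\pi=u*\nu-\mu*v$, expanding gives
$$\hat\mu_+\hat\nu_--\hat\mu_-\hat\nu_+=2\hat\pi,\qquad \Delta_\pm=\langle\mu\rangle-\langle\nu\rangle\pm\langle\pi\rangle.\tag{4}$$

We also use standard dimension theory for semialgebraic sets (Bochnak et al., 1998).

## C Unequal Temperatures

### C.1 Proof of Theorem 3.1

*Sufficiency.* Take distinct $\beta_1,\dots,\beta_m$ and distinct $\beta^{\rm e}_1,\dots,\beta^{\rm e}_m$. Use the $2m-1$ rungs with inverse temperatures $(\beta_1,\beta_j^{\rm e})$ for $1\le j\le m$ and $(\beta_i,\beta_1^{\rm e})$ for $2\le i\le m$. Their ratios determine all of the $\hat\mu(\beta_i)$ and $\hat\nu(\beta_j^{\rm e})$ up to one common positive factor.

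By Lemma B.1, there is a unique representation $t=a(\beta)+\sum_i\lambda_ie^{-\beta_it}$ on $S$, and likewise for $\beta^{\rm e}$. Integrating these against $\mu$ and $\nu$ shows that $\Delta-a(\beta)+a(\beta^{\rm e})$ is a linear form in those transforms. The ratios determine its sign, so the ladder is consistent at $c=a(\beta)-a(\beta^{\rm e})$.

To reach every cost, note that $t-a(\beta)-\sum_i\lambda_ie^{-\beta_it}$ has $m+1$ zeros in $[0,1]$. By Rolle's theorem, each operator $1+\beta_i^{-1}\frac{d}{dt}$ removes at most one zero there. Applying all $m$ operators leaves $t-a(\beta)+\sum_i\beta_i^{-1}$, so $a(\beta)\ge\sum_i\beta_i^{-1}$. Now put $\beta=\tau\beta^{\rm e}$. As $\tau$ decreases from $1$ to $0$, the cost varies continuously from $0$ to $\infty$.

For all costs, add a rung $(\beta_{m+1},\beta_1^{\rm e})$ with a new $\beta_{m+1}$. On $S$, the constant $1$ is a combination of $e^{-\beta_1t},\dots,e^{-\beta_{m+1}t}$. Thus $\mu(S)=1$ fixes the common factor, and $\Delta$ is determined.

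*Necessity.* Let a ladder with $k$ rungs be consistent at $c$. Let $H$ be the nonempty set of pairs $z=(\mu,\nu)$ of full support with $\Delta=c$. Put $\rho_i(z)=\hat\mu(\beta_i)/\hat\nu(\beta_i^{\rm e})$. On pairs $(u,v)$ of measures of mass zero, define
$$\phi_0(u,v)=\langle u\rangle-\langle v\rangle,\qquad\phi_i^z(u,v)=\hat u(\beta_i)-\rho_i(z)\hat v(\beta_i^{\rm e}).$$
The form $\phi_i^z$ is a positive multiple of the differential of $\rho_i$. Moreover, if $\phi_i^z(u,v)=0$, then $\rho_i$ is exactly constant along $z+\tau(u,v)$. Lemma B.2 therefore forces $\phi_0\in\operatorname{span}\{\phi_i^z:1\le i\le k\}$ for every $z\in H$.

For $J\subseteq\{1,\dots,k\}$, let $O_J$ be the set of $z\in H$ with $\phi_0\in\operatorname{span}\{\phi_i^z:i\in J\}$. Choose a minimal $I$ such that $O_I$ has interior in $H$. For $J\subsetneq I$, the set $O_J$ is semialgebraic with empty interior, hence nowhere dense. So on some nonempty open $O\subseteq H$, the forms $(\phi_i^z)_{i\in I}$ are independent and
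$$\phi_0=\sum_{i\in I}\lambda_i\phi_i^z,\qquad\text{with every }\lambda_i=\lambda_i(z)\ne0.$$
The tangent space of $H$ is $\ker\phi_0$. Thus $\rho_I=(\rho_i)_{i\in I}$ has rank $|I|-1$ on $O$.

Put $\lambda_i^{\rm e}=\rho_i\lambda_i$. The last display says that, for some constants $a,a^{\rm e}$,
$$t=a+\sum_{i\in I}\lambda_ie^{-\beta_it}\quad\text{and}\quad t=a^{\rm e}+\sum_{i\in I}\lambda^{\rm e}_ie^{-\beta^{\rm e}_it}\qquad(t\in S).\tag{5}$$
Integrating against $\mu$ and $\nu$ and subtracting gives $a-a^{\rm e}=c$.

Let $\mathcal A$ be the affine space of all solutions $(a,\lambda,a^{\rm e},\lambda^{\rm e})$ of (5). By Lemma B.1, each system can be solvable only if it involves at least $m$ distinct temperatures, and it then has rank $m+1$. Hence $\dim\mathcal A=2(|I|-m)$.

Let $\mathcal A_c$ be the part of $\mathcal A$ where $a-a^{\rm e}=c$. Its image under the rational map $(\lambda_i^{\rm e}/\lambda_i)_{i\in I}$ contains $\rho_I(O)$, so
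$$|I|-1\le\dim\mathcal A_c\le2(|I|-m).$$
This gives $k\ge|I|\ge2m-1$. If $k=2m-1$, then $I$ contains every rung and $\mathcal A_c=\mathcal A$. In that case $\mathcal A$ depends only on the ladder and $S$, so at most one $c$ is possible. ∎

### C.2 Proof of Corollary 3.2

The quantile coupling of two laws on $S_m$ has at most $2m+1$ atoms. Using these atoms as the labels at each input, the instance of Lemma B.2 needs only $2m+1$ labels. For $L\ge3$, Theorem 3.1 with $m=\lfloor(L-1)/2\rfloor$ then gives $k\ge L-3$.

For the upper bound, connect $2L$ model temperatures and $2L-1$ expert temperatures as in Appendix C.1, using $4L-2$ rungs. If two pairs have equal ratios, their transforms at these temperatures differ by a common factor $a$. The measure $\mu'-a\mu$ has at most $2L$ atoms, and its transform has $2L$ zeros. Thus $\mu'=a\mu$ and $a=1$. The transform of $\nu'-\nu$ then has $2L$ zeros, including $0$, so $\nu'=\nu$. ∎

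## D Shared Temperatures and Arithmetic Progressions

In Theorem 3.3, the implication $1\Rightarrow2$ follows from (3) and Lemma B.1, and $2\Rightarrow3$ is immediate. It remains to prove $3\Rightarrow1$.

Fix a shared ladder $\beta_1<\dots<\beta_{2m}$ and put $\beta_0=0$. Let $E$ be the space of signed measures on $S$. Write $\mu>0$ if all weights of $\mu\in E$ are positive. Define
$$J\pi=\big(\langle\pi\rangle,\hat\pi(\beta_0),\dots,\hat\pi(\beta_{2m})\big)\in\mathbb R^{2m+2}.$$

### D.1 Helper Lemmas

**Lemma D.1.** *Suppose $\mu,\nu,u,v\in E$, $\mu>0$, and $J(u*\nu-\mu*v)=(a,0,\dots,0)$ with $a\ne0$. Then the ladder is inconsistent at some cost.*

*Proof.* Each of the following steps changes $u*\nu-\mu*v$ by at most a positive factor. First add a large multiple of $(\mu,u)$ to $(\nu,v)$, so that $\nu>0$. Rescale the pairs $(\mu,u)$ and $(\nu,v)$ so that $\mu,\nu$ are probability measures. The condition at $\beta_0$ now reads $u(S)=v(S)$. Subtract $u(S)\cdot(\mu,\nu)$ from $(u,v)$, and then shrink $(u,v)$ until $\mu\pm u$ and $\nu\pm v$ are positive.

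By (4), the two resulting pairs have equal ratios and different advantages. Exchanging model and expert if necessary, the larger advantage is positive. Lemma B.2 applies at a nonnegative cost between the two. ∎

**Lemma D.2.** *Suppose $\mu,\nu,u,v\in E$, $\mu\ge0$, and $u*\nu=\mu*v$. If $W=\mu*E+\nu*E+u*E$ has dimension at least $2m+2$, then the ladder is inconsistent at some cost.*

*Proof.* Multiplying all four measures by the density $e^{-\tau t}$ preserves the hypotheses and multiplies $W$ by the same density. Choose $2m+2$ elements of $W$ with distinct leftmost atoms. After tilting and rescaling, they converge to distinct point masses as $\tau\to\infty$.

The images of these point masses under $J$ are independent. Otherwise a sum of $2m+2$ exponentials would have $2m+2$ zeros, counting $0$ twice. We may therefore assume $JW=\mathbb R^{2m+2}$.

The derivative of $J(u*\nu-\mu*v)$ in $(\nu,u,v)$ has image $JW$. By the implicit function theorem, this map attains every sufficiently small value, even after $\mu$ is replaced by a nearby $\mu'>0$. Apply Lemma D.1. ∎

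For the last lemma, let $M(\mu,\nu)$ be the $(2m+1)\times(2m+2)$ matrix of the linear map
$$(u,v)\mapsto\big((\hat u\hat\nu-\hat\mu\hat v)(\beta_i)\big)_{i=0}^{2m}.$$
It annihilates $(\mu,\nu)$, so its vector of signed maximal minors is $D(\mu,\nu)\cdot(\mu,\nu)$ for a scalar $D$. Since the coordinates of $(\mu,\nu)$ are coprime, $D$ is a polynomial. It is homogeneous of degree $m$ in each of $\mu$ and $\nu$. For $(\mu,\nu)\ne0$, it vanishes exactly when $M$ has rank at most $2m$.

**Lemma D.3.** *The polynomial $D$ is nonzero and irreducible over $\mathbb R$.*

*Proof.* On the subspace $Z_i=\{\hat\mu(\beta_i)=\hat\nu(\beta_i)=0\}$, row $i$ vanishes, so $D=0$. For an $m$-subset $I\subset\{0,\dots,2m\}$, choose $\mu_I\ne0$ with $\hat\mu_I(\beta_i)=0$ for $i\in I$. By Lemma B.1, it is unique up to scale and its transform has no other zeros. Comparing degrees gives
$$D(\mu_I,\nu)=C_I\prod_{i\in I}\hat\nu(\beta_i).\tag{6}$$

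To see that $C_I\ne0$, let $(u,v)\in\ker M(\mu_I,\delta_0)$. The rows in $I$ give $u=a\mu_I$ for some $a$. The other $m+1$ rows give $\hat v(\beta_i)=a$, hence $v=a\delta_0$. So the kernel is a line.

Suppose $D=GH$. Both factors are homogeneous in each argument. On each subspace $Z_i$ one of them vanishes identically, and not both, since the linear factors in (6) are simple. Let $N$ be the set of $i$ for which $G$ vanishes on $Z_i$. Then (6) gives $\deg_\nu G=|N\cap I|$ for every $I$, and symmetrically $\deg_\mu G=|N\cap I|$. This number is independent of $I$ only if $N$ is empty or contains every index. So $G$ or $H$ is constant. ∎

### D.2 Proof of Theorem 3.3

Suppose $S=\{t_0<\dots<t_m\}$ is not a progression, so $m\ge2$. Call $d>0$ *repeated* if it is the difference of at least two pairs in $S$.

*Case 1: some difference is repeated.* Let $d$ be the largest one. Put $U=\{t\in S:t+d\in S\}$, $p=\min U$, $p'=\max U$, and $q=p'+d$. For any measure $v$ on $U$, the choice
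$$\mu=\delta_{p+d},\qquad\nu=\delta_p,\qquad u=v*\delta_d\tag{7}$$
satisfies $u*\nu=\mu*v$.

Take $v=\delta_{p'}$. Then $W$ consists of all measures on $S+\{p,q,p+d\}$. Exchanging $\mu$ and $v$ gives $S+\{p,q,p'\}$ instead. Since $q-p>d$ is not repeated, $|S+\{p,q\}|=2m+1$. So Lemma D.2 applies unless both sets equal $S+\{p,q\}$. With $g=p'-p$, this means that every $t\in S$ satisfies
$$(t+d\in S\ \text{ or }\ t-g\in S)\quad\text{and}\quad(t+g\in S\ \text{ or }\ t-d\in S).$$
Taking $t=0$ in the first condition and $t=1$ in the second gives $p=0$ and $p'=g=1-d$.

Let $\widetilde S=S+\mathbb Z$. As this set is finite modulo $1$, any $y$ with $\widetilde S+y\subseteq\widetilde S$ is a period of it. Thus $g$ and $d$ are periods. Any period $y\in(0,1)$ is repeated, through the pairs $(0,y)$ and $(1-y,1)$, so $y\le d$. In particular, $g\le d$.

Since $S$ is not a progression, there is some $x\in S\cap(0,g)$, and periodicity gives $x\in U$. The number $x+d\in(d,1)$ is not a period. Hence some $t^*\in S\cap[0,g)$ has $t^*+x+d\notin\widetilde S$.

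Now take $v=\delta_g+\delta_x$ in (7), so that $u=\delta_1+\delta_{x+d}$. The space $W$ contains:

- every point mass on $S\cup(S+d)=\widetilde S\cap[0,1+d]$;
- the measures $u*\delta_t$ for $t\in S\cap(d,1]$, whose rightmost atoms run through $\widetilde S\cap(1+d,2]$;
- the point mass $u*\delta_{t^*}-\delta_{1+t^*}$, located outside $\widetilde S$.

Since $|\widetilde S\cap[0,2]|=2m+1$, these are $2m+2$ measures with distinct rightmost atoms. Lemma D.2 applies.

*Case 2: no difference is repeated.* We first show that $D$ takes both signs on the convex open set $\Omega=\{(\mu,\nu):\mu>0\}$. For odd $m$, this follows from $D(\mu,-\nu)=-D(\mu,\nu)$.

Let $m$ be even. For indices $a<b$, let $n_{ab}$ be the number of differences in $S$ that exceed $t_b-t_a$. Delete the column of $u(t_a)$ from $M(\delta_{t_a},\delta_{t_b})$. Up to a fixed sign, the remaining determinant has the columns $(e^{-\beta_it})_i$, where $t$ runs first through $(t_j+t_b)_{j\ne a}$ and then through $(t_l+t_a)_l$. These exponents are distinct.

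Of the $m(m+1)$ pairs of exponents from different lists, exactly $n_{ab}-(m-b)$ are in increasing order. Including the cofactor sign $(-1)^a$, we obtain
$$\operatorname{sign}D(\delta_{t_a},\delta_{t_b})=\pm(-1)^{\,b-a+n_{ab}},$$
with $\pm$ independent of $a,b$.

Suppose all these signs agreed, and list the differences in decreasing order. The index gap $b-a$ would alternate in parity, starting with the even value $m$. There would then be at least as many even gaps as odd ones. But the odd gaps outnumber the even ones by $\sum_{j=1}^m(-1)^{j+1}(m+1-j)=m/2$. So both signs occur, and by continuity they occur on $\Omega$.

Now suppose the ladder is consistent at all costs. Let $M_i$ be the rows of $M$, and let $M_*$ be the row $(u,v)\mapsto\langle u*\nu-\mu*v\rangle$. Define $D_i$ like $D$, with $M_*$ in place of $M_i$. All these rows annihilate $(\mu,\nu)$, and Cramer's rule in that hyperplane gives
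$$D\,M_*=\sum_{i=0}^{2m}D_iM_i.$$
By Lemma D.1, $M_*$ lies in the row space of $M$ throughout $\Omega$. So each $D_i$ vanishes on $\Omega\cap\{D=0\}$.

This set disconnects $\Omega$, so it has codimension one. Coprime polynomials have a common zero set of codimension at least two. By Lemma D.3, $D$ therefore divides $D_i$, and comparing degrees gives $D_i=\lambda_iD$ for constants $\lambda_i$.

Hence $M_*=\sum_i\lambda_iM_i$ identically. Evaluating on point masses gives $t=\sum_{i=0}^{2m}\lambda_ie^{-\beta_it}$ on $S+S$. Lemma B.1 then yields $|S+S|\le2m+1$. But with no repeated difference, $|S+S|=(m+1)(m+2)/2>2m+1$. ∎

## E Minimax Regret Bounds

### E.1 Helper Lemma

**Lemma E.1.** *Let $S=S_m$ and $\kappa>0$. Let $\pi$ be a signed measure of mass zero on $S+S$ with $\|\pi\|\le\kappa^2/800$. Then there are probability measures $\mu,\nu$ and mass-zero measures $u,v$ on $S$ such that*
$$u*\nu-\mu*v=\pi,\qquad\langle\mu\rangle-\langle\nu\rangle=c,\qquad\mu\ge|u|+\tfrac\kappa2\delta_0,\qquad\nu\ge|v|.$$

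*Proof.* Choose $b\in S$ with $\theta=b+c\in[\kappa,1-\kappa]$. Put $\bar\mu=(1-\theta)\delta_0+\theta\delta_1$ and $\bar\nu=\delta_b$.

We first solve the linear equation $u*\bar\nu-\bar\mu*v=\xi$ for any $\xi$ of mass zero on $S+S$. Set
$$v(t)=-\frac{\xi(t)}{1-\theta}\quad(t<b),\qquad v(t)=-\frac{\xi(1+t)}{\theta}\quad(t>b),$$
and choose $v(b)$ so that $v$ has mass zero. Then $\xi+\bar\mu*v$ is supported on $(S+S)\cap[b,1+b]=S+b$. Let $u$ be its translate by $-b$, which also has mass zero. This defines a linear map $R\xi=(u,v)$ with $\|v\|\le2\|\xi\|/\kappa$ and $\|u\|\le\|\xi\|+\|v\|$. In the norm $\|(u,v)\|=\|u\|+\|v\|$, we have $\|R\|\le5/\kappa$.

Next we modify $\bar\mu,\bar\nu$ so that they dominate the perturbation. For $z=(u,v)$, let
$$\chi=\int(t-b)\,d|v|-\int t\,d|u|,$$
$$P(z)=|u|-\|u\|\delta_0+\chi\,(\delta_1-\delta_0),\qquad Q(z)=|v|-\|v\|\delta_b.$$
The measures $P(z)$ and $Q(z)$ have mass zero and equal first moments. Both maps are $4$-Lipschitz and vanish at $0$. So $G(z)=u*Q(z)-P(z)*v$ has mass zero and is $8\varrho$-Lipschitz on the ball $\|z\|\le\varrho$ of mass-zero pairs.

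Take $\varrho=\kappa/80$. The map $z\mapsto R(\pi-G(z))$ is $\frac12$-Lipschitz on this ball, and it sends $0$ to a point of norm at most $\varrho/2$. It therefore has a fixed point $z$ in the ball.

Put $\mu=\bar\mu+P(z)$ and $\nu=\bar\nu+Q(z)$. The fixed-point equation gives $u*\nu-\mu*v=\pi$. The masses and the difference of means are those of $\bar\mu,\bar\nu$. Finally, $\nu-|v|=(1-\|v\|)\delta_b$, and $\mu-|u|$ consists of atoms at $0$ and $1$, each of weight at least $\kappa-2\varrho\ge\kappa/2$. ∎

### E.2 Proof of Theorem 4.3

*Upper bound.* By compactness, $\widehat\Delta$ is well defined and lower semicontinuous, hence Borel. Fix an input with true pair $(\mu,\nu)$ and fitted pair $(\mu',\nu')$. Let $A_i,B_i$ and $A_i',B_i'$ be their transforms at $\beta_i$. Define residuals $\zeta_i=(A_i+B_i)s_i-(A_i-B_i)$, and likewise $\zeta_i'$. Optimality of the fit gives $\|\zeta'\|_2\le\|\zeta\|_2$.

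The measure $\pi$ in (3) has mass zero and norm at most $2$. It satisfies
$$2\hat\pi(\beta_i)=(A_i+B_i)\zeta_i'-(A_i'+B_i')\zeta_i.$$
All the transforms lie in $[0,1]$, so $\|(\hat\pi(\beta_i))_i\|_2\le2\|\zeta\|_2$. For any $f(t)=t-\lambda_0-\sum_i\lambda_ie^{-\beta_it}$, we get
$$|\Delta-\widehat\Delta|=\Big|\int f\,d\pi+\sum_i\lambda_i\hat\pi(\beta_i)\Big|\le2\max_{S+S}|f|+2\|\lambda\|_2\|\zeta\|_2.$$
Since $\zeta_i=(A_i+B_i)(s_i-s_i^\star)$, equation (2) gives $\mathbb E\|\zeta\|_2^2\le2\varepsilon$. By (1), the regret at any cost is at most $\mathbb E|\Delta-\widehat\Delta|$. Taking the infimum over $f$ and using $2\sqrt2\le3$ proves the bound.

*Lower bound.* Write the maximum in Definition 4.2 as a maximum over signed measures of norm at most $1$. The minimax theorem gives
$$\omega_T(\sigma)=\max\big\{\langle\pi\rangle:\ \pi\text{ on }T,\ \pi(T)=0,\ \|\pi\|\le1,\ \|(\hat\pi(\beta_i))_i\|_2\le\sigma\big\}.\tag{8}$$

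Let $S=S_m$. We may assume that $\kappa$ and the modulus are positive. Let $\pi_0$ attain (8) for $T=S+S$ and $\sigma=\sqrt\varepsilon$. Apply Lemma E.1 to $\pi=(\kappa^2/800)\pi_0$, and take the two-input instance with laws $(\mu\pm u,\nu\pm v)$. By (4), the advantages are $c\pm\langle\pi\rangle$.

Let $w_{i,\pm}$ be the value of $A_i+B_i$ at the two inputs. The atom at zero gives $w_{i,\pm}\ge\kappa/2$. By (2) and (4),
$$s^\star_{i,+}-s^\star_{i,-}=\frac{4\hat\pi(\beta_i)}{w_{i,+}w_{i,-}}.$$
Let scorer $i$ output $s^\star_{i,-}$ at both inputs. The total excess risk is
$$\sum_i\frac{8\hat\pi(\beta_i)^2}{w_{i,+}w_{i,-}^2}\le\frac{64}{\kappa^3}\cdot\frac{\kappa^4}{800^2}\,\varepsilon\le\varepsilon.$$
Every decoder makes the same decision at both inputs. By Lemma B.2, its regret is at least $\langle\pi\rangle/2=\kappa^2\omega_{S+S}(\sqrt\varepsilon)/1600$.

For $S=[0,1]$, let $m\to\infty$. The values of $\kappa$ converge. So do the moduli: on the finite-dimensional span of $1$, $t$ and the $e^{-\beta_it}$, the maximum norm on $S_m+S_m$ is uniformly $1-o(1)$ times that on $[0,2]$. ∎

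*Arbitrary ladders.* The same calculation gives, for $S=S_m$ and any ladder,
$$\operatorname{Reg}_c(\Gamma,S,\varepsilon)\ge\frac{\kappa^2}{1600}\,\omega_S(\sqrt\varepsilon),\tag{9}$$
where the modulus uses the model's temperatures. Indeed, let $\pi_0$ attain (8) on $S$, and take $u=(\kappa^2/800)\pi_0$, $v=0$, $\mu=\bar\mu+P(u,0)$, and $\nu=\delta_b$. The advantages are $c\pm\langle u\rangle$. The term $\hat\pi(\beta_i)$ above becomes $\hat u(\beta_i)\hat\nu(\beta_i^{\rm e})$, whose absolute value is at most $|\hat u(\beta_i)|$.

### E.3 Proof of Corollary 4.4

Put $\sigma=\sqrt\varepsilon$ and $\tau=\sigma^{1/(k+1)}\le1$.

*Upper bound.* Take $\beta_i=i\tau$. For $t\in[0,2]$, let $q=1-e^{-\tau t}\le2\tau$. Then
$$0\le t-\frac1\tau\sum_{j=1}^k\frac{q^j}{j}=\frac1\tau\int_0^q\frac{y^k}{1-y}\,dy\le tq^k\le2^{k+1}\tau^k.$$
The approximant is a combination of $1$ and the $e^{-\beta_it}$, with coefficients of $\ell_1$ norm at most $2^{k+1}/\tau$. Hence $\omega_{S+S}(\sigma)\le2^{k+2}\tau^k$, and $\tau^k=\varepsilon^{k/(2k+2)}$.

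*Lower bound.* Suppose $T\supseteq\{0,d,\dots,(k+1)d\}$, and take any temperatures. Let $z_i=e^{-\beta_id}$ and $I=\{i:1-z_i\ge\tau\}$. Define
$$p(z)=(z-1)\prod_{i\in I}\frac{z-z_i}{1-z_i}=\sum_jp_jz^j.$$
Then $p(1)=0$, $p'(1)=1$, and $\sum_j|p_j|\le2^{k+1}\tau^{-k}$. Also $p(z_i)=0$ for $i\in I$. For $l\notin I$, every factor of the product lies in $(0,1)$ at $z_l$, so $|p(z_l)|\le\tau$.

The measure $\pi=2^{-k-1}\tau^k\sum_jp_j\delta_{jd}$ is therefore feasible in (8), because $\sqrt k\,2^{-k-1}\tau^{k+1}\le\sigma$. It gives $\omega_T(\sigma)\ge d\,2^{-k-1}\tau^k$.

For $S=S_m$ and $k<2m$, apply this with $T=S+S$ and $d=1/m$. For $S=[0,1]$ and arbitrary ladders, apply it with $T=S_{k+1}$ and use (9).

*The case $k\ge2m$.* For any fixed shared ladder, interpolation on the $2m+1$ points of $S+S$ gives $\omega_{S+S}(\sigma)=O(\sigma)$. For every ladder, the measure $\sigma(\delta_1-\delta_0)/(2\sqrt k)$ is feasible in (8), which gives the matching lower bound. ∎

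### E.4 Proof of Corollary 4.5

For $a,t\in\mathbb R^n$ and a Haar unitary matrix $U$, let
$$\mathcal I(a;t)=\mathbb E\exp\big(-\operatorname{tr}[\operatorname{diag}(a)\,U\operatorname{diag}(t)\,U^*]\big).$$
The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
$$\det[e^{-a_it_j}]=\frac{\prod_{i<j}(a_i-a_j)(t_j-t_i)}{1!\,2!\cdots(n-1)!}\ \mathcal I(a;t).\tag{10}$$

Let $a=(0,\beta_1,\dots,\beta_k)$. Let $C(y)=\prod_{j=0}^k(y-t_j)$ be the monic Chebyshev polynomial of degree $k+1$ on $[0,2]$. Its maximum modulus there is $2^{-k}$, attained with alternating signs at $k+2$ points.

Interpolate $y\mapsto e^{-\alpha y}$ at the $t_j$ using the functions $e^{-a_iy}$. The error is a ratio of determinants of sizes $k+2$ and $k+1$. By (10), it equals
$$\frac{\prod_i(a_i-\alpha)}{(k+1)!}\,C(y)\,\frac{\mathcal I(a,\alpha;\,t,y)}{\mathcal I(a;t)}.$$
Constants are interpolated exactly, and $(1-e^{-\alpha y})/\alpha\to y$ as $\alpha\to0$. So the error in interpolating $y$ is
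$$f(y)=\frac{\prod_{i=1}^k\beta_i}{(k+1)!}\,C(y)\,K(y),\qquad K(y)=\frac{\mathcal I(a,0;\,t,y)}{\mathcal I(a;t)}.$$

We claim that $|\log K(y)|\le2/\gamma_{\min}$ on $[0,2]$. The leading $(k+1)\times(k+1)$ block of $U\operatorname{diag}(t,y)U^*$ has a unitarily invariant law. Hence $\mathcal I(a,0;t,y)=\mathbb E\,\mathcal I(a;t')$, where $t'$ lists the eigenvalues of that block. After sorting, both $t'$ and $t$ interlace $(t,y)$, so $\|t'-t\|_1\le2$. Replacing $t$ by $t'$ thus changes the exponent in $\mathcal I$ by at most $2\max_i\beta_i$, which proves the claim.

Put $\Lambda=\prod_i\beta_i\big/\big(2^k(k+1)!\big)$. We have $\max_{[0,2]}|f|\le e^{2/\gamma_{\min}}\Lambda$, and $f$ alternates in sign at $k+2$ points with modulus at least $e^{-2/\gamma_{\min}}\Lambda$. An approximant with error below the latter value would differ from the interpolant by a nonzero sum of $k+1$ exponentials with $k+1$ zeros. This contradicts Lemma B.1, so
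$$e^{-2/\gamma_{\min}}\Lambda\le\omega_{[0,2]}(0)\le e^{2/\gamma_{\min}}\Lambda.$$
Theorem 4.3 completes the proof. ∎
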